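# Logarithmic Corrections to the $p$-Poisson Distance Behind Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $p$-Poisson problem with a Dirichlet condition on a feature set and a Neumann condition on the remaining boundary approximates geodesic distance as $p\to\infty$, and computations suggest an error of order $1/p$. We show that this rate fails when shortest paths must go around the Neumann boundary. On every bounded Lipschitz domain the error is $O(\log p/p)$, and this order is attained in every dimension $d\ge2$. For a class of piecewise smooth planar domains we prove the expansion $u_p=u_\infty+\Lambda\log p/p+O(1/p)$, almost everywhere and in every $L^q$ with $q<\infty$. The coefficient $\Lambda$ is a weighted length of the shortest path. Curved parts have weight $1$, the last straight segment has weight $0$, and all other straight segments have weight $1/2$.

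**Keywords:** $p$-Laplacian, Geodesic distance, Mixed boundary conditions, Convergence rates, Large-$p$ limit

## 1. Introduction

The $p$-Laplacian offers a variational route to distance functions. The solution of $-\Delta_pu_p=1$ with zero Dirichlet data converges to the distance to the boundary [1, 2], a fact used in geometry processing [3]. To measure the distance to a smaller feature set, one imposes the Dirichlet condition only there and a Neumann condition elsewhere. García-Azorero et al. [4] proved convergence for this mixed problem on smooth convex domains. Potgieter et al. [5] developed it into a method for geodesic distances, and Au Yeung et al. [6] trained neural surrogates on it and evaluated them against the limiting distance.

Such evaluations depend on how quickly $u_p$ approaches its limit. Potgieter et al. [5] observe the rate $O(1/p)$ on a hemisphere and a torus, and argue from a one-dimensional solution that the Neumann condition does not affect it. The same rate is the reference in [6]. For the pure Dirichlet problem, Bozorgnia et al. [7] proved the order $1/p$ and its optimality. Bungert [8] obtained rates for the homogeneous equation. We know of no general rate for the mixed problem.

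The mixed problem has a feature that the Dirichlet problem lacks: its boundary can obstruct shortest paths. We therefore ask *what the error of the $p$-Poisson distance is behind an obstacle.*

Our answer has three parts. We prove a uniform error bound $O(\log p/p)$ on Lipschitz domains, and confirm the rate $O(1/p)$ on convex ones. We then show that shadows force the logarithm. On a polyhedron with an interior point feature, for example, the $L^2$ error is $O(1/p)$ exactly when the polyhedron is star-shaped about that point. Our main result identifies the coefficient of $\log p/p$ in the plane, with a remainder $O(1/p)$.

The proofs combine path families with weighted metrics, in the classical manner of extremal length [9]. The relevant paths resemble the diffracted rays of Keller [10]. Logarithmic terms whose coefficients count dimensions also occur in entropic optimal transport [11].

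Section 2 formulates the problem. Section 3 treats Lipschitz domains in any dimension, and Section 4 proves the planar expansion. Section 5 gives examples, and Section 6 discusses the scope of the results.

## 2. Model problem and boundary value formulation

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $\Gamma_1\subset\overline\Omega$ be nonempty and closed, and set $\Gamma_2=\partial\Omega\setminus\Gamma_1$. We consider
$$
-\Delta_pu_p=1\ \text{ in }\Omega\setminus\Gamma_1,\qquad u_p=0\ \text{ on }\Gamma_1,\qquad \frac{\partial u_p}{\partial n}=0\ \text{ on }\Gamma_2,
$$
where $\Delta_pu=\nabla\cdot(|\nabla u|^{p-2}\nabla u)$. For $p>d$, let $V_p$ consist of the functions in $W^{1,p}(\Omega)\subset C(\overline\Omega)$ that vanish on $\Gamma_1$. The unique weak solution $u_p\in V_p$ is nonnegative and satisfies
$$
\int_\Omega|\nabla u_p|^{p-2}\nabla u_p\cdot\nabla\phi\,dx=\int_\Omega\phi\,dx\qquad\text{for all }\phi\in V_p. \tag{1}
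$$

Let $\rho(x,y)$ be the length of a shortest path from $x$ to $y$ in $\overline\Omega$. It is comparable to $|x-y|$. We reserve $\operatorname{dist}$ for Euclidean distance and write
$$
u_\infty(x)=\rho(x,\Gamma_1),\qquad L_0=2\max u_\infty,\qquad \varepsilon_p=\frac{\log p}{p}.
$$
Throughout, $p$ is sufficiently large, and $c,C>0$ are independent of $p$.

The following heuristic motivates the proofs. A flux of order one passing through a channel of width $w$ requires $|\nabla u_p|\approx w^{-1/(p-1)}\approx1+p^{-1}\log(1/w)$. Spreading paths over this width lengthens them by order $w$ along a curved obstacle, and by order $w^2$ along a straight segment. Balancing the two costs gives $w\approx p^{-1}$ and $w\approx p^{-1/2}$, and hence the weights $1$ and $1/2$.

## 3. Convergence rates on Lipschitz domains

### 3.1. Basic estimates

**Lemma 3.1.** *We have $\int_\Omega|\nabla u_p|^p\le C$, and for all $x,y\in\overline\Omega$,*
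$$
|u_p(x)-u_p(y)|\le(1+d\varepsilon_p)\rho(x,y)+C/p.
$$

*Proof.* There is a smooth vector field $V$ such that
$$
x+\lambda(V(x)+\xi)\in\overline\Omega\qquad\text{for }x\in\overline\Omega,\ |\xi|\le c,\ 0\le\lambda\le c. \tag{2}
$$
Indeed, take $V=\sum\chi_je_j$, where $\{\chi_j\}$ is a partition of unity and $e_j$ is the inward direction of a Lipschitz chart ($e_j=0$ for the interior chart). Each successive displacement $\lambda\chi_j(x)(e_j+\xi)$ preserves $\overline\Omega$.

For smooth $w$, let $w_\lambda(x)$ be the average of $w(x+\lambda(V(x)+\xi))$ over $|\xi|\le c$. On $\overline\Omega$, Hölder's inequality gives
$$
|\nabla w_\lambda|\le(1+C\lambda)(C\lambda^{-d})^{1/p}\|\nabla w\|_p,\qquad |\partial_\lambda w_\lambda|\le C\lambda^{-d/p}\|\nabla w\|_p.
$$
Integrate the first bound along a shortest path with $\lambda=1/p$, and the second over $0<\lambda<1/p$. This yields
$$
|w(x)-w(y)|\le\big[(1+d\varepsilon_p)\rho(x,y)+C/p\big]\|\nabla w\|_p .
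$$
By density this holds for $u_p$. In particular $u_p\le C\|\nabla u_p\|_p$, and (1) with $\phi=u_p$ gives $\|\nabla u_p\|_p^{p-1}\le C$. Thus $\|\nabla u_p\|_p\le1+C/p$, and both claims follow. ∎

The next lemma says that $u_p$ nearly dominates any weighted distance of bounded energy.

**Lemma 3.2.** *Let $m:\overline\Omega\to[0,\log p]$ be continuous with $\int_\Omega e^m\le K$. Define*
$$
v(x)=\inf_\gamma\int_\gamma\Big(1+\frac mp\Big)\,ds,
$$
*where $\gamma$ joins $\Gamma_1$ to $x$ in $\overline\Omega$. For every $t\ge0$, we have $u_p\ge v-(1+L_0t)/p$ outside a set of measure at most $Ke^{-t}$.*

*Proof.* We have $v\in V_p$, $|\nabla v|^p\le e^m$, and $v\le(1+\varepsilon_p)u_\infty\le L_0$. Put $\tilde v=e^{-t/p}v$ and test (1) with $(\tilde v-u_p)_+$. By convexity of $|\cdot|^p$,
$$
\int_\Omega(\tilde v-u_p)_+\le\frac1p\int_{\{\tilde v>u_p\}}\big(|\nabla\tilde v|^p-|\nabla u_p|^p\big)\le\frac{Ke^{-t}}p .
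$$
Now use Chebyshev's inequality and $v-\tilde v\le L_0t/p$. ∎

Only paths of length at most $(1+\varepsilon_p)u_\infty(x)$ matter in this infimum.

A *fan* is a $C^1$ family of rays $\Phi(\alpha,r)=z(\alpha)+re(\alpha)$, with $|e|=1$ and $\alpha$ in a sphere or compact interval. We require that $\Phi$ be injective for $r>0$, with Jacobian between $cr^{d-1}$ and $C$ for $r\le\operatorname{diam}\Omega$. The rays from one point form a fan, with constants independent of the point.

**Lemma 3.3.** *Fix a fan and $t\ge0$. Outside a set of measure $Ce^{-t}$, every $x=\Phi(\alpha,r)$ with $[z(\alpha),x]\subset\overline\Omega$ satisfies*
$$
u_p(x)\le u_p(z(\alpha))+r+C(1+t)/p.
$$

*Proof.* Since $u_p$ is uniformly bounded, we may assume $t\le p$. Let $I(\alpha)$ be the integral of $|\nabla u_p|^pr^{d-1}$ over the longest initial part of the ray $\alpha$ contained in $\overline\Omega$. Lemma 3.1 gives $\int I\,d\alpha\le C$, so the rays with $I>e^t$ cover measure at most $Ce^{-t}$ in $\Omega$. On almost every other ray, Hölder's inequality gives
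$$
u_p(x)-u_p(z(\alpha))\le e^{t/p}\,\frac{p-1}{p-d}\,r^{1-d/p}.
$$
Finally, $r^{1-d/p}\le r+d/p$. ∎

### 3.2. Uniform convergence

**Theorem 3.1 (Uniform rate for the mixed problem).** *The following hold:*

1. *$\|u_p-u_\infty\|_{L^\infty(\Omega)}\le C\log p/p$.*
2. *If $\Omega$ is convex, then $\|u_p-u_\infty\|_{L^\infty(\Omega)}\le C/p$.*

*Proof.* *1. General domains.* Lemma 3.1 gives the upper bound. For the lower bound, apply Lemma 3.2 with $m=0$ and $t=(d+1)\log p$. Then $u_p\ge u_\infty-C\varepsilon_p$ outside a set of measure $Cp^{-d-1}$. By (2), the points within geodesic distance $C/p$ of any $x$ include a ball of radius $c/p$, and hence a nonexceptional point. Lemma 3.1 transfers the bound to $x$.

*2. Convex domains.* We use radial barriers, as is classical for the Dirichlet problem. Fix $x$ and a nearest point $z\in\Gamma_1$. With $R=\operatorname{diam}\Omega$ and $p'=p/(p-1)$, set
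$$
U(y)=\int_0^{|y-z|}\Big(\frac{R^d-r^d}{d\,r^{d-1}}\Big)^{\frac1{p-1}}dr,\qquad W(y)=\frac{|x-z|^{p'}-|x-y|^{p'}}{p'\,d^{1/(p-1)}}.
$$
Both have $p$-Laplacian $-1$ away from $z$. We have $W\le0\le U$ on $\Gamma_1$, and convexity gives $\partial_nW\le0\le\partial_nU$ on $\partial\Omega$. For $a>0$, the functions $(u_p-U-a)_+$ and $(W-u_p-a)_+$ belong to $V_p$ and vanish near $z$. Testing with them and using strict monotonicity of $\xi\mapsto|\xi|^{p-2}\xi$ gives $W\le u_p\le U$. Both $U(x)$ and $W(x)$ equal or bound $|x-z|$ up to $C/p$ in the required direction: $U(x)\le|x-z|+C/p$ and $W(x)\ge|x-z|-C/p$. ∎

Part 2 justifies the expected rate in the distance-to-origin experiments of [6], which use a disc and a square.

### 3.3. Point features and shadows

Let $\Gamma_1=\{x_0\}$ with $x_0\in\Omega$. The *shadow* is the relatively open set
$$
\Sigma=\{x\in\overline\Omega:[x_0,x]\not\subset\overline\Omega\}.
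$$
Let $S$ be the union of the segments $[x_0,z]$ with $z\in\overline\Sigma\setminus\Sigma$. We use the condition that, for some $\beta\in(0,1]$,
$$
|\{y\in\Omega:\operatorname{dist}(y,S)<r\}|\le Cr^\beta\qquad\text{for all }r>0. \tag{3}
$$
Every polyhedron satisfies (3) with $\beta=1$. Indeed, if $[x_0,z]\subset\overline\Omega$ avoids the $(d-2)$-dimensional faces, it can meet the boundary only transversally at $z$. All points of $\overline\Omega$ near $z$ are then visible from $x_0$. Thus $S$ lies in finitely many hyperplanes.

**Theorem 3.2 (Shadows force the logarithm).** *For such a point feature, the following hold:*

1. *If $\Sigma=\emptyset$, then $\|u_p-u_\infty\|_{L^q(\Omega)}\le C_q/p$ for every $q<\infty$.*
2. *If $\Sigma\neq\emptyset$ and (3) holds, then $\|u_p-u_\infty\|_{L^1(\Omega)}\ge c\log p/p$.*

*Proof.* For part 1, apply Lemma 3.2 with $m=0$ and Lemma 3.3 to the rays from $x_0$. They show that $p|u_p-u_\infty|$ has uniformly exponential tails.

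For part 2, take
$$
m(y)=\Big(\frac\beta2\log p-\frac{p}{L_0^2}\operatorname{dist}(y,S)^2\Big)_+ .
$$
Condition (3) gives $\int_\Omega e^m\le C$. Consider a path from $x_0$ to $x\in\Sigma$ of length $u_\infty(x)+\delta\le L_0$. It first enters the shadow at a point $z\in\overline\Sigma\setminus\Sigma$. Its initial part up to $z$ has length at most $|z-x_0|+\delta$, since it can be replaced by the segment. This part therefore stays within $\sqrt{L_0\delta}$ of $[x_0,z]\subset S$. Its length is also at least $r_0=\operatorname{dist}(x_0,\partial\Omega)$. The weighted length of the whole path is thus at least
$$
u_\infty(x)+\delta+\tfrac12\beta r_0\varepsilon_p-\delta .
$$
Hence $v\ge u_\infty+\frac12\beta r_0\varepsilon_p$ on $\Sigma$, which has positive measure. Since Lemma 3.2 gives $\int_\Omega(v-u_p)_+\le C/p$, the claim follows. ∎

## 4. Two-term expansion in the plane

### 4.1. Structural assumptions and shortest paths

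From now on $d=2$, and we assume:

- **(A1)** The Lipschitz boundary $\partial\Omega$ consists of finitely many compact $C^2$ arcs, each of which is straight or has nowhere vanishing curvature.
- **(A2)** $\Gamma_1$ is a finite union of points and closed segments.

After subdivision, each boundary arc turns through less than $\pi/2$, and the pieces in (A1) and (A2) either coincide or meet only at endpoints. These endpoints and the isolated points of $\Gamma_1$ are the *nodes*. A curved boundary arc is an *obstacle arc* if $\Omega$ lies on the side opposite its centers of curvature. On obstacle arcs the curvature satisfies $\kappa\ge\kappa_0>0$.

If $z$ lies on a subarc $A$ of a boundary arc, at arclength at least $g$ from both ends of $A$, then the Lipschitz condition gives
$$
\operatorname{dist}(z,\partial\Omega\setminus A)\ge cg. \tag{4}
$$

We use finitely many fans, of three kinds:

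- **(F1)** the rays from a node;
- **(F2)** the normal rays on one side of a segment of $\Gamma_1$;
- **(F3)** the tangent rays $z(s)+rz'(s)$ of an oriented obstacle arc with arclength parameter $s$.

Their Jacobians are $r$, $1$, and $\kappa r$. The *phase* of a fan is the function $r$ for (F1) and (F2), and $s+r$ for (F3). Its gradient is the unit direction of the ray.

**Lemma 4.1.** *Two different fans, not both (F2), share only finitely many oriented lines. Moreover, for any two phases $F,G$ and any constant $a$, the subset of $\Omega$ on which both are defined and $0<|F-G-a|\le\varepsilon$ has area $O(\varepsilon^{1/5})$.*

*Proof.* Represent an oriented line by $(\theta,b)$, where $e_\theta=(\cos\theta,\sin\theta)$ is its direction and $b=y\cdot e_\theta^\perp$ for $y$ on the line. A fan (F2) has constant $\theta$. The other fans are graphs $b(\theta)=z(\theta)\cdot e_\theta^\perp$, where $z(\theta)$ is the base point. Differentiation gives $b'=-z\cdot e_\theta$, and $|b+b''|$ equals $0$ for (F1) and $1/\kappa$ for (F3).

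Two different graphs can therefore be tangent only where their base points coincide, which happens at a node. If one is (F1), the other is (F3), and their second derivatives differ. If both are (F3), the arcs continue one another, since there are no cusps. They also turn in the same direction, so their $\theta$-intervals share only one point. This proves the first claim. It also gives a finite set $Z$ such that the line $\alpha$ of the first fan is at distance at least $c\operatorname{dist}(\alpha,Z)^2$, in these coordinates, from every line of the second.

If the fans coincide or are both (F2), then $F-G$ is affine and the area bound is immediate. Otherwise, the ray $\alpha$ crosses rays of the second fan in $\Omega$ at angles $\omega\ge c\operatorname{dist}(\alpha,Z)^2$. It meets the domain of $G$ in a bounded number of intervals, on which
$$
\partial_r(F-G)=1-\cos\omega\ge c\operatorname{dist}(\alpha,Z)^4\qquad(r\le\operatorname{diam}\Omega).
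$$
The area is thus at most $C\int\min\{1,\varepsilon\operatorname{dist}(\alpha,Z)^{-4}\}\,d\alpha=O(\varepsilon^{1/5})$. ∎

Let $\mathcal E$ denote the union of these finitely many common lines.

We next recall some metric geometry. A closed Lipschitz Jordan domain with its length metric is CAT(0) [12]. Hence $\overline\Omega$ is locally CAT(0), and its universal cover $(X,\rho_X)$ is CAT(0) [13, II.4.1]. In $X$, local geodesics are geodesics, and the distance to a point is convex along geodesics. The nearest-point projection $\pi$ onto a geodesic segment $A$ is $1$-Lipschitz and satisfies
$$
\rho_X(y,a)^2\ge\rho_X(y,\pi y)^2+\rho_X(\pi y,a)^2\qquad\text{for }a\in A; \tag{5}
$$
see [13, II.1–II.2].

Each point or segment of $\Gamma_1$ lifts to points or geodesic segments in $X$. A *taut path* is the image in $\overline\Omega$ of the shortest path in $X$ from one such lift to a point. Every shortest path from $\Gamma_1$ is taut.

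**Lemma 4.2.** *A taut path ending at $x\in\Omega\setminus\Gamma_1$ consists of finitely many obstacle subarcs and maximal straight segments. Its last segment is an initial part of a ray of a fan. Its other segments, called links, belong to a fixed finite collection of segments in $\mathcal E$.*

*Taut paths of length at most $L_0$ fall into finitely many types. Within one type, the fan is fixed, and only the last segment and, for (F3), the end of the preceding subarc vary. The length is then a constant plus the phase at $x$.*

*Proof.* Away from the nodes, $\overline\Omega$ is locally convex or is locally the exterior of a strictly convex curve. There a taut path is straight or follows an obstacle arc, which it joins and leaves tangentially. If it starts inside a segment of $\Gamma_1$, it starts perpendicularly. Every maximal straight segment is therefore an initial part of a ray of a fan.

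A link ends at a node or a tangency point. Its line thus belongs to a second fan, of kind (F1) or (F3), with a different base point. By Lemma 4.1 there are finitely many links. Each obstacle subarc begins and ends at a node or an endpoint of a link, except where it meets the last segment. The length bound now leaves finitely many types. ∎

For a taut path $\gamma$, define
$$
\Lambda(\gamma)=(\text{total length of its obstacle subarcs})+\tfrac12(\text{total length of its links}).
$$
Let $\Lambda(x)$ be the least value of $\Lambda(\gamma)$ over the finitely many shortest paths from $\Gamma_1$ to $x$.

### 4.2. Expansion in $L^q$

**Theorem 4.1 (Logarithmic correction in the plane).** *Assume (A1) and (A2). For every $1\le q<\infty$,*
$$
\Big\|u_p-u_\infty-\Lambda\,\frac{\log p}{p}\Big\|_{L^q(\Omega)}\le\frac{C_q}{p}.
$$

*Proof.* The upper bound comes from averaging over thin families of paths. For the lower bound, we show that a nearly shortest path stays close to a taut path, and then choose the weight in Lemma 3.2 accordingly.

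*1. Increments along arcs and links.* Each link can be divided into finitely many parts, each of which is the base of a triangle in $\overline\Omega$. To see this, start at any point of the link and move along it in either direction. A small sector on at least one side lies in $\overline\Omega$. This is clear unless the link is tangent to a boundary arc there. In that case the arc is straight or an obstacle arc, and the sector exists because the interior angle is positive. Compactness gives the finite subdivision.

Let $z:[0,l]\to\overline\Omega$ parametrize by arclength either an obstacle subarc or one of these parts. Put $k=1$ in the first case and $k=\frac12$ in the second. Let $\nu$ be the unit normal on the free side, and set
$$
\Psi(s,\xi)=z(s)+p^{-k}\xi g(s)\nu(s),\qquad g(s)=\min\{s,l-s\},\quad 0\le\xi\le1 .
$$
The image lies in $\overline\Omega$, by (4) or by the triangle property. The map is injective for $0<s<l$, and its Jacobian is at least $p^{-k}g$. With $\kappa=0$ on links,
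$$
|\partial_s\Psi|^2=(1+\kappa p^{-k}\xi g)^2+p^{-2k}\xi^2\le1+C/p .
$$
For smooth $w$, integrate along $\Psi(\cdot,\xi)$, average in $\xi$, and apply Hölder's inequality:
$$
\begin{aligned}
|w(z(l))-w(z(0))|&\le\Big(1+\frac Cp\Big)\|\nabla w\|_p\Big(\int_0^l(p^{-k}g)^{-\frac1{p-1}}ds\Big)^{\frac{p-1}p}\\
&\le\Big(1+\frac Cp\Big)p^{k/p}\,l^{1-2/p}\,\|\nabla w\|_p .
\end{aligned}
$$
By density and Lemma 3.1,
$$
|u_p(z(l))-u_p(z(0))|\le(1+k\varepsilon_p)\,l+C/p. \tag{6}
$$

*2. Upper bound.* Choose a shortest path attaining $\Lambda(x)$, with last segment $[z,x]$. Summing (6) over its boundedly many earlier pieces gives
$$
u_p(z)\le u_\infty(z)+\varepsilon_p\Lambda(x)+C/p. \tag{7}
$$
Apply Lemma 3.3 to each of the finitely many fans. Outside a set of area $Ce^{-t}$,
$$
u_p\le u_\infty+\varepsilon_p\Lambda+C(1+t)/p. \tag{8}
$$

*3. Nearly shortest paths.* Let $\gamma:[0,L]\to\overline\Omega$ be a unit-speed path from $\Gamma_1$ to $x\in\Omega\setminus\Gamma_1$, with $L\le L_0$. Lift it to $X$, together with a piece of $\Gamma_1$ containing its initial point. Let $\gamma_0:[0,\ell]\to X$ be the shortest path from this lifted piece to $\gamma(L)$, and put $\delta=L-\ell$.

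Write $\gamma_0(s(\tau))$ for the projection of $\gamma(\tau)$ onto $\gamma_0$, and $h(\tau)$ for the distance between them. Then $s$ is $1$-Lipschitz and $s(L)=\ell$. Every point of $\gamma_0$ projects to $\gamma_0(0)$ on the lifted piece, so (5) gives $s(0)=0$. Hence $\tau\ge s(\tau)$, and a second use of (5) gives
$$
\sqrt{h^2+(\ell-s)^2}\le L-\tau\le\ell-s+\delta .
$$
Consequently,
$$
h(\tau)^2\le2L_0\delta\qquad\text{for all }\tau. \tag{9}
$$

Along obstacle arcs we need a linear estimate. Suppose $\delta\le L_0\varepsilon_p$, so that $h\le\eta:=2L_0\sqrt{\varepsilon_p}$. Let $T$ be the set of times at which $\gamma_0(s(\tau))$ lies on an obstacle subarc of $\gamma_0$, at arclength more than $C_0\eta$ from both its ends.

If $C_0$ is large, (4) shows that for $\tau\in T$ the nearest boundary point to $\gamma(\tau)$ lies inside that subarc. This foot of the normal locally minimizes the distance from $\gamma(\tau)$ along $\gamma_0$. By convexity it is the projection. Thus, on the open set $T$,
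$$
\gamma=\gamma_0(s)+h\nu(s),\qquad 1=|\gamma'|\ge(1+\kappa_0h)|s'|\quad\text{a.e.}
$$
Since $1-s'\ge0$ almost everywhere and $\kappa_0\eta\le1$,
$$
\delta=\int_0^L(1-s')\,d\tau\ge\frac{\kappa_0}2\int_Th\,d\tau. \tag{10}
$$

Let $T'$ be the set of times at which $\gamma_0(s(\tau))$ lies inside a link of $\gamma_0$. It is disjoint from $T$. Because $s$ is $1$-Lipschitz and onto $[0,\ell]$, and $\gamma_0$ has boundedly many pieces,
$$
|T|+\tfrac12|T'|\ge\Lambda(\gamma_0)-C\eta. \tag{11}
$$

*4. Lower bound.* Let $\mathcal A$ be the union of the obstacle arcs and $\mathcal L$ the union of all links. With $c_1=(2/\kappa_0+2L_0^2)^{-1}$, set
$$
m(y)=\max\Big\{0,\ \log p-c_1p\operatorname{dist}(y,\mathcal A),\ \tfrac12\log p-c_1p\operatorname{dist}(y,\mathcal L)^2\Big\}.
$$
Terms involving an empty set are omitted, and $\kappa_0=1$ if $\mathcal A=\emptyset$. The $r$-neighborhoods of $\mathcal A$ and $\mathcal L$ in $\Omega$ have area $O(r)$, so $\int_\Omega e^m\le C$. For a path as in Step 3 with $\delta\le L_0\varepsilon_p$, estimates (9)–(11) give
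$$
\begin{aligned}
\int_\gamma\Big(1+\frac mp\Big)&\ge\ell+\delta+\varepsilon_p\big(\Lambda(\gamma_0)-C\eta\big)-c_1\int_Th-c_1\int_{T'}h^2\\
&\ge\ell+\varepsilon_p\Lambda(\gamma_0)-C/p .
\end{aligned}
$$

Let $N_p$ be the set of points reached by a taut path of length $\ell\le L_0$ with $0<\ell-u_\infty(x)\le L_0\varepsilon_p$. Lemmas 4.1 and 4.2 give $|N_p|\le C\varepsilon_p^{1/5}$. If $x\notin N_p$ and $L\le(1+\varepsilon_p)u_\infty(x)$, then $\gamma_0$ is a shortest path. Therefore $v\ge u_\infty+\varepsilon_p\Lambda-C/p$ outside $N_p$. By Lemma 3.2,
$$
u_p\ge u_\infty+\varepsilon_p\Lambda-C(1+t)/p \tag{12}
$$
outside $N_p$ and a further set of area $Ce^{-t}$.

Integrating the tails in (8) and (12) proves the required bound on $\Omega\setminus N_p$. By Theorem 3.1, the set $N_p$ contributes at most $C\varepsilon_p^{1+1/(5q)}=o(1/p)$ to the norm. ∎

The first statement below concerns the continuum version of the testing error used in [6].

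**Corollary 4.1.** *Under (A1) and (A2), the following hold for every $q<\infty$:*

1. $\displaystyle\frac1{|\Omega|}\int_\Omega(u_p-u_\infty)^2=\frac{(\log p)^2}{p^2}\,\frac1{|\Omega|}\int_\Omega\Lambda^2+O\Big(\frac{\log p}{p^2}\Big)$.
2. *$\|u_p-u_\infty\|_{L^q}=O(1/p)$ if and only if every point of $\Omega$ has a straight shortest path to $\Gamma_1$.*
3. *$\|2u_{2p}-u_p-u_\infty\|_{L^q}=O(1/p)$.*

*Proof.* Part 1 is the case $q=2$ of Theorem 4.1. For part 2, $\Lambda(x)>0$ exactly when no shortest path to $x$ is straight. These points form an open set, because a limit of straight shortest paths is again one. Part 3 follows from $2\varepsilon_{2p}-\varepsilon_p=(\log2)/p$. ∎

### 4.3. Pointwise expansion

Call $x\in\Omega\setminus(\Gamma_1\cup\mathcal E)$ *regular* if all its shortest paths arrive in the same direction. They do so wherever $u_\infty$ is differentiable, so almost every point is regular.

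**Theorem 4.2 (Pointwise expansion).** *Assume (A1) and (A2). At every regular point $x$,*
$$
u_p(x)=u_\infty(x)+\Lambda(x)\frac{\log p}p+O\Big(\frac1p\Big),
$$
*with a constant that may depend on $x$.*

*Proof.* We first describe the geometry near $x$, and then use a barrier for each inequality.

*1. Local geometry.* Since $x\notin\mathcal E$, all shortest paths to $x$ have the same last segment $[z,x]$, belonging to a single fan with phase $F$. Let $e$ be its direction. After leaving $z$, this ray meets no node and is tangent to no obstacle arc. It therefore first meets $\partial\Omega$ beyond $x$, transversally and inside a boundary arc. If the fan is (F1) or (F2), the ray is not tangent to a boundary arc leaving $z$.

For all $x'$ in a neighborhood $\mathcal N$ of $x$, the shortest paths end in the same fan, and
$$
u_\infty(x')=u_\infty(x)+F(x')-F(x),\qquad\Lambda(x')\ge\Lambda(x)+s(x')-s(x). \tag{13}
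$$
Here $s$ is the arclength coordinate for (F3), and $s=0$ otherwise. Indeed, suppose shortest paths of one type have endpoints tending to $x$. Their limit is a shortest path to $x$, so their fan is the given one. Their links lie in $\mathcal E$ and remain links in the limit. This gives (13), since there are finitely many types.

*2. Upper bound.* Put $z_p=z+e/\log p$, and use polar coordinates $(r,\theta)$ about $z_p$ with axis $e$. Let $Q$ be the sector $|\theta|<(\log p)^{-2}$, with each ray stopped when it first meets $\partial\Omega$.

For large $p$, the sector avoids the boundary near $z$. For (F3), this holds because at distance $a\ge1/\log p$ from $z$ the obstacle is at least $ca^2$ from the axis. Thus $x\in Q$, and $Q$ ends on a boundary arc that its rays cross uniformly transversally.

Set $\chi(\theta)=\theta^2(\log p)^4$ and, with large constants $K$ and $R$,
$$
U=u_p(z_p)+\frac Kp+r+\frac{2r}p\Big(1+\log\frac Rr\Big)+2\varepsilon_p\,r\chi(\theta).
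$$
By Lemma 3.1, $u_p<U$ on the two sides of $Q$ and where $r\le1/p$. For $r\ge1/p$, the Hessian of $U$ is diagonal in the polar frame, with entries $-2/(pr)$ and $(1+o(1))/r$. The radial component of $\nabla U$ is at least $1+\frac2p\log(R/r)$, and the angular component is $o(p^{-1/2})$. Hence
$$
-\Delta_pU=\frac{1+o(1)}r\,|\nabla U|^{p-2}\ge\frac{\log(R/r)}{2r}\ge1 .
$$
Also $\partial_nU>0$ at the far end of $Q$. Testing with $(u_p-U)_+\mathbf 1_Q\in V_p$ gives $u_p\le U$ in $Q$.

Evaluate this at $x$, where $\theta=0$, and apply Lemma 3.1 between $z$ and $z_p$. We obtain $u_p(x)\le u_p(z)+|x-z|+C/p$. Together with (7), this is the upper bound.

*3. Lower bound.* Let $D\subset\Omega\setminus\Gamma_1$ be open with $x\in D$. Comparison with a constant plus the function $W$ from Theorem 3.1 gives
$$
u_p(x)\ge\min_{y\in\partial D}\big(u_p(y)+|x-y|\big)-C/p .
$$
It suffices to find $D$ such that
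$$
u_p(y)+|x-y|\ge u_\infty(x)+\varepsilon_p\Lambda(x)-C/p\qquad\text{on }\partial D. \tag{14}
$$
In each case below, $\overline D$ is star-shaped about $x$, and $(z,x]\subset D$. The excess $E(y)=u_\infty(y)+|x-y|-u_\infty(x)$ is then positive on $\partial D\setminus\{z\}$. By Theorem 3.1, there is $K_1$ such that (14) holds wherever $E\ge K_1\varepsilon_p$. We therefore need only consider $y$ in an arbitrarily small fixed neighborhood of $z$.

We will use the following consequence of Lemma 3.3 and (12). For fixed large $t$ and large $p$, their exceptional sets do not cover a given disc in $\mathcal N$.

*Case (F2).* Take the part of a thin neighborhood of $[z,x]$ on the same side of the feature segment as $x$. Near $z$, its boundary has $u_p(y)=0$ and $|x-y|\ge|x-z|=u_\infty(x)$. Since $\Lambda(x)=0$, (14) follows.

*Case (F1).* Take the interior of the convex hull of $z$ and a small disc about $x$. Near $z$, its boundary points are $y=z+re_\pm$, with unit vectors $e_\pm\ne e$. Choose very small discs $B_\pm\subset\mathcal N$ about $z+|x-z|e_\pm$. They are visible from these points $y$. For $x'\in B_\pm$ and small $r$, first-order expansion in $r$ gives
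$$
|x'-z|-|x'-y|\ge|x-z|-|x-y|.
$$
Choose $x'\in B_\pm$ satisfying (12) and Lemma 3.3 for the rays from $y$. By (13),
$$
u_p(y)\ge u_\infty(z)+\varepsilon_p\Lambda(x)+|x'-z|-|x'-y|-C/p,
$$
which proves (14).

*Case (F3).* Take the interior of the part of a thin neighborhood of $[z,x]$ that is visible from $x$. Near $z$, its boundary consists of the obstacle arc beyond $z$ and the segment of points $z-re$, $r\ge0$.

Let $y$ lie on the arc, at small arclength $a\ge0$ beyond $z$. Fix a disc in $\mathcal N$ whose rays leave the arc beyond all such $y$. Choose $x'$ in it satisfying (12) and Lemma 3.3. Combining these with (6) and (13) gives
$$
u_p(y)\ge u_\infty(z)+\varepsilon_p\Lambda(x)+(1+\varepsilon_p)a-C/p .
$$
Since $|x-y|\ge|x-z|-a$, this proves (14) on the arc, including at $z$. Lemma 3.1 extends (14) to $y=z-re$ for $r\le1/\log p$.

Finally, let $y=z-re$ with $r>1/\log p$, and suppose $E(y)<K_1\varepsilon_p$. A shortest path to $y$ followed by $[y,x]$ has length $u_\infty(x)+O(\varepsilon_p)$. For large $p$, its associated taut path is a shortest path to $x$, by Lemma 4.2. By (9), that path passes within $C\sqrt{\varepsilon_p}$ of $y$. Near $z$, however, every shortest path to $x$ follows the obstacle arc and then $[z,x]$. Its distance from $y$ is therefore at least $cr^2\ge c(\log p)^{-2}$. This is a contradiction for large $p$, and (14) follows. ∎

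## 5. Examples

### 5.1. L-shaped domain example

Let $\Omega=(-1,1)^2\setminus([0,1]\times[-1,0])$ and $\Gamma_1=\{(\frac12,\frac12)\}$. The shadow is the triangle with vertices $(0,0)$, $(-1,-1)$, and $(0,-1)$. Shortest paths into it have one link, of length $1/\sqrt2$. Thus $\Lambda=1/(2\sqrt2)$ in this triangle and $\Lambda=0$ elsewhere, so
$$
\frac1{|\Omega|}\int_\Omega(u_p-u_\infty)^2\,dx=\frac{(\log p)^2}{48\,p^2}+O\Big(\frac{\log p}{p^2}\Big).
$$

### 5.2. Circular obstacle example

Let $\Omega=\{1<|x|<R\}$ and $\Gamma_1=\{(a,0)\}$, with $1<a<R$. In polar coordinates with $|\theta|\le\pi$, put
$$
\psi=|\theta|-\arccos(1/a)-\arccos(1/r).
$$
The shadow is $\{\psi>0\}$, and there
$$
u_\infty=\sqrt{a^2-1}+\psi+\sqrt{r^2-1},\qquad\Lambda=\tfrac12\sqrt{a^2-1}+\psi .
$$

Now replace the obstacle by an inscribed regular $N$-gon. The curved part of each shortest path becomes a sequence of links. As $N\to\infty$, the distances converge to $u_\infty$, but the coefficients in the shadow converge to $\frac12\sqrt{a^2-1}+\frac12\psi$. For the leading error coefficient, refining a polygonal boundary therefore does not commute with the limit $p\to\infty$.

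## 6. Conclusions

The rate $1/p$ holds for the mixed problem on convex domains, while the optimal rate over Lipschitz domains is $\log p/p$. In the plane, under (A1) and (A2), the logarithmic term is nonnegative and depends only on the shortest paths. It is present in the exact solution, so improving a finite element or neural solver at fixed $p$ cannot remove it. One extrapolation step in $p$ restores the order $1/p$ in every $L^q$ with $q<\infty$.

The expansion cannot hold uniformly across a jump of $\Lambda$, since $u_p$ and $u_\infty$ are continuous. We have not determined the transition profile there, nor the exact coefficient in dimensions $d\ge3$.
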